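# On the Reverse KL Gradient for Bayesian Pseudocoresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian pseudocoresets summarize a dataset by matching posteriors, while dataset condensation does so by matching loss gradients. Kim et al. (2022) connected the two: near a local optimum, and under a Gaussian approximation of the pseudocoreset posterior, the reverse KL gradient is approximately a gradient matching update. Their derivation differentiates a log-partition function and three truncated Taylor expansions. This paper gives a proof in three identities that needs none of these computations. Holding the log-ratio of the two posteriors fixed reduces the claim to the nonnegativity of the KL divergence and one use of the chain rule, and it yields an explicit error bound. Separately, we show that the Gaussian approximation cannot be omitted from the statement, and we give a condition under which the relation also holds for the exact posterior.

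## 1 Introduction

Posterior inference is costly when every likelihood evaluation requires a pass over a large dataset. A *Bayesian coreset* [4] lowers the cost by keeping a weighted subset of the data. A *Bayesian pseudocoreset* [9] uses synthetic points instead, trained to make the reverse KL divergence to the full posterior small.

*Dataset distillation* [14] pursues the same compression for point estimation. Dataset Condensation (DC) [15], for instance, adjusts the synthetic points until their loss gradient aligns with that of the real data. The main theoretical result of Kim et al. [5, Section 3.1] explains why the two procedures are related. If the pseudocoreset posterior is replaced by a Gaussian centered one gradient step from the current parameter, then decreasing the reverse KL divergence approximately amounts to increasing the inner product of the two loss gradients. Their proof splits the divergence into three terms, expands and differentiates each, and finds that two of them cancel. The remainders are not estimated.

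In this paper, we prove the result without splitting the divergence. To first order in the pseudocoreset, the reverse KL divergence changes like the expectation of one fixed function. The Gaussian approximation depends on the pseudocoreset only by translation, so this expectation is differentiated by the chain rule. The argument covers every prior, step size and covariance, and it uses only one derivative of the loss in the parameter.

We also examine what the approximation sign in the original statement can mean. Closed-form examples show that our bound can be attained and that the relation can fail for the exact posterior. A second proposition identifies the posterior covariance as the cause. The main proof uses neither the examples nor the second proposition.

## 2 Background

### 2.1 Bayesian Pseudocoresets

Let $\mathbf x=\{x_n\}_{n=1}^N$ be the data and $\mathbf u=\{u_m\}_{m=1}^M$ a pseudocoreset, viewed as a vector in $\mathbb R^p$. Let $f$ be a real-valued log-likelihood and $\pi_0$ a prior on $\theta\in\mathbb R^d$. The loss and the posterior of $\mathbf u$ are

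$$
\ell(\mathbf u,\theta)=-\sum_{m=1}^M f(u_m,\theta),\qquad
\pi_{\mathbf u}(\mathrm d\theta)=\frac{e^{-\ell(\mathbf u,\theta)}}{Z(\mathbf u)}\,\pi_0(\mathrm d\theta),
$$

and likewise for $\mathbf x$. All normalizing constants are assumed finite. The reverse KL method of Manousakas et al. [9] runs gradient descent on $\mathbf u\mapsto D_{\rm KL}[\pi_{\mathbf u}\Vert\pi_{\mathbf x}]$. We keep $\mathbf u$ for the current pseudocoreset and write $\mathbf v$ for a variable one nearby. Norms are Euclidean for vectors and operator norms for matrices.

### 2.2 Dataset Distillation

**Dataset Condensation.** Let $\theta_0=\theta^{(t-1)}$ be the current parameter of a training run. As in [5], it is held constant when differentiating in the pseudocoreset. Put

$$
g_{\mathbf x}=\nabla_\theta\ell(\mathbf x,\theta_0),\qquad
g_{\mathbf v}=\nabla_\theta\ell(\mathbf v,\theta_0),\qquad
J=\frac{\partial g_{\mathbf v}}{\partial\mathbf v}\Big|_{\mathbf v=\mathbf u}\in\mathbb R^{d\times p}.
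$$

DC updates $\mathbf u$ to align $g_{\mathbf u}$ with $g_{\mathbf x}$, and moves the parameter to $\theta^{(t)}=\theta_0-\eta g_{\mathbf u}$ with step size $\eta>0$. The unnormalized alignment has gradient $\nabla_{\mathbf u}(g_{\mathbf x}^\top g_{\mathbf u})=J^\top g_{\mathbf x}$.

**The result of Kim et al.** For a fixed covariance $\Sigma$, approximate $\pi_{\mathbf v}$ by

$$
q_{\mathbf v}=\mathcal N(\theta_0-\eta g_{\mathbf v},\,\Sigma).
$$

The proposition of [5] asserts that, with this approximation and $\Vert\theta^{(t-1)}-\theta^{(t)}\Vert\ll1$,

$$
\nabla_{\mathbf u}D_{\rm KL}[\pi_{\mathbf u}\Vert\pi_{\mathbf x}]\approx-\eta\,\nabla_{\mathbf u}\big(g_{\mathbf x}^\top g_{\mathbf u}\big).\tag{1}
$$

The meaning of $\approx$ is fixed by the proof in [5, Appendix A], which makes two approximations. First, every expectation under the pseudocoreset posterior in the formula for the gradient is replaced by one under $q$. This is the premise of the proposition. Second, terms are discarded on the assumption that the gradient step and the Gaussian noise are small. We keep the same premise and bound everything that is discarded.

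## 3 On the Reverse KL Gradient for Bayesian Pseudocoresets

Consider the difference of the two losses at the current pseudocoreset. For a family of distributions $\rho=(\rho_{\mathbf v})$, we record how the mean of this difference responds to $\mathbf v$:

$$
h(\theta)=\ell(\mathbf x,\theta)-\ell(\mathbf u,\theta),\qquad
G[\rho]=\nabla_{\mathbf v}\,\mathbb E_{\rho_{\mathbf v}}[h]\,\Big|_{\mathbf v=\mathbf u}.
$$

The function $h$ does not vary with $\mathbf v$. Regularity is left implicit in [5], and we use the following conditions.

- **(R1)** The quantities $D_{\rm KL}[\pi_{\mathbf v}\Vert\pi_{\mathbf x}]$, $\mathbb E_{\pi_{\mathbf v}}[h]$ and $g_{\mathbf v}$ are finite for $\mathbf v$ near $\mathbf u$ and differentiable at $\mathbf v=\mathbf u$.
- **(R2)** The function $h$ is continuously differentiable, and $\Vert\nabla h(\theta)\Vert\le Ae^{A\Vert\theta\Vert}$ for some $A$.

The first says that the gradients under discussion exist. The second makes the Gaussian expectations converge.

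### 3.1 Gaussian Approximation

Our main result is (1) with an explicit error.

**Proposition 3.1.** *Assume (R1) and (R2). Let $\delta=\Vert\theta^{(t-1)}-\theta^{(t)}\Vert$ and $\omega=\mathbb E_{q_{\mathbf u}}\Vert\nabla h(\theta)-\nabla h(\theta_0)\Vert$. Then $\nabla_{\mathbf u}D_{\rm KL}[\pi_{\mathbf u}\Vert\pi_{\mathbf x}]=G[\pi]$, and its Gaussian approximation $G[q]$ satisfies*

$$
\big\Vert G[q]+\eta\,\nabla_{\mathbf u}(g_{\mathbf x}^\top g_{\mathbf u})\big\Vert\le\Vert J\Vert\,(\delta+\eta\omega).\tag{2}
$$

*For fixed $\mathbf u$ and bounded $\theta_0$, we have $\omega\to0$ as $\delta\to0$ and $\Sigma\to0$.*

Appendix A.1 contains the proof. For bounded $\eta$ and $J$, the error in (1) therefore vanishes in the regime considered in [5]. If $\nabla h$ is $L$-Lipschitz, the Cauchy–Schwarz inequality gives the rate $\omega\le L\sqrt{\delta^2+\operatorname{Tr}\Sigma}$.

**Relation to the original proof.** Kim et al. [5, Eqs. 26–27] write the gradient as

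$$
\mathbb E_{\rho_{\mathbf u}}[\nabla_{\mathbf u}\ell(\mathbf u,\theta)]
-\nabla_{\mathbf u}\mathbb E_{\rho_{\mathbf u}}[\ell(\mathbf u,\theta)]
+\nabla_{\mathbf u}\mathbb E_{\rho_{\mathbf u}}[\ell(\mathbf x,\theta)]\tag{3}
$$

with $\rho=\pi$, and then take $\rho=q$. Applying the product rule to the middle term turns (3) into $G[\rho]$. So Proposition 3.1 makes the same substitution and estimates the same quantity, although its proof does not use (3).

The term $\delta$ in (2) has no counterpart in their calculation. In their Eq. 26, a derivative at fixed $\theta$ becomes a total derivative after reparameterization. To leading order, this drops $J^\top(\theta^{(t-1)}-\theta^{(t)})$. The dropped term is small under their hypothesis, so their conclusion stands, but Section 5 shows that an error bound must include it.

### 3.2 Exact Posterior

One may also ask when (1) holds without replacing $\pi$ by $q$. Write $s(\theta)=\nabla_{\mathbf u}\ell(\mathbf u,\theta)$, $b=g_{\mathbf x}-g_{\mathbf u}$ and $z=\theta-\theta_0$. Define the remainders $r_s$ and $r_h$ by

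$$
s(\theta)=s(\theta_0)+J^\top z+r_s,\qquad h(\theta)=h(\theta_0)+b^\top z+r_h.
$$

We need one more condition.

- **(R3)** The integrals of $e^{-\ell(\mathbf v,\cdot)}$ and $he^{-\ell(\mathbf v,\cdot)}$ against $\pi_0$ can be differentiated under the integral sign at $\mathbf v=\mathbf u$. For some $K$, both $\Vert r_s\Vert$ and $|r_h|$ are at most $K\Vert z\Vert^2$.

**Proposition 3.2.** *Assume (R1) and (R3). Let $\pi_{\mathbf u}$ have covariance $C$, and let $m=(\mathbb E_{\pi_{\mathbf u}}\Vert z\Vert^4)^{1/4}$ be finite. Then*

$$
\big\Vert\nabla_{\mathbf u}D_{\rm KL}[\pi_{\mathbf u}\Vert\pi_{\mathbf x}]+J^\top Cb\big\Vert\le K(\Vert J\Vert+\Vert b\Vert)\,m^3+K^2m^4.\tag{4}
$$

Appendix A.2 contains the proof. For a posterior concentrated near $\theta_0$, the covariance $C$ thus takes the place of the step size. If $C=\eta I$, then

$$
J^\top Cb=\eta\,\nabla_{\mathbf u}(g_{\mathbf x}^\top g_{\mathbf u})-J^\top(\theta^{(t-1)}-\theta^{(t)}).
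$$

In that case (1) holds for the exact gradient, with error at most $\Vert J\Vert\delta$ plus the right side of (4).

## 4 Related Works

**Bayesian pseudocoresets.** Campbell and Beronov [1] express the reverse KL gradient for coreset weights as a posterior covariance, and Manousakas et al. [9] do so for synthetic points. Proposition 3.2 is a linearization of the latter formula. Relation (1) and the family $q$ are due to Kim et al. [5], whose derivation is the only earlier one we know. Later work builds pseudocoresets in function space [6], by contrastive divergence [13], and by last-layer variational inference [8]. In the last setting, Lee et al. [8] obtain a preconditioned inner product of gradients, similar in form to the leading term in (4).

**Gradients of variational objectives.** The tools in our proof are standard, and our contribution is to use them to shorten and quantify the derivation of (1). Freezing the log-density inside a reverse KL gradient is the idea behind the path derivative estimator of Roeder et al. [12], who justify it by the zero mean of the score. We justify it by a KL term that is minimal at the current iterate, as in the analysis of the EM algorithm [2]. Differentiating a Gaussian expectation through its mean is the reparameterization trick [7, 11], which [5] also uses. That one gradient step produces an inner product of gradients is familiar from meta-learning [10]. Giordano et al. [3] treat the general link between posterior sensitivities and covariances. They also distinguish approximating an expectation from approximating its derivative, which is the issue in our second example.

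## 5 Examples

Throughout this section, $d=p=M=1$, $\theta_0=0$ and $S=\sum_n x_n$.

### 5.1 Gaussian Model

Take $f(y,\theta)=-\frac a2(y-\theta)^2$, $\pi_0=\mathcal N(0,1/a)$ and $\Sigma=1/(2a)$, where $a>0$. Then $g_v=-av$, $g_{\mathbf x}=-aS$, $J=-a$, and

$$
\pi_v=\mathcal N\Big(\frac v2,\Sigma\Big),\qquad
q_v=\mathcal N(\eta av,\Sigma),\qquad
\pi_{\mathbf x}=\mathcal N\Big(\frac S{N+1},\frac1{(N+1)a}\Big).
$$

The two sides of (1) are

$$
\nabla_uD_{\rm KL}[\pi_u\Vert\pi_{\mathbf x}]=\frac{a(N+1)u}4-\frac{aS}2,\qquad -\eta Jg_{\mathbf x}=-\eta a^2S.
$$

**The bound is attained.** Let $\eta=\Sigma$, so that $q_v=\pi_v$ for every $v$. For $N=1$, the function $h$ is affine and $\omega=0$. The two sides differ by $a|u|/2=|J|\delta$, so (2) is an equality.

**The Gaussian substitution is part of the statement.** Let $u=0$ and $S\ne0$, with $N$ and $\eta$ arbitrary. Then $\theta_0$ minimizes $\ell(u,\cdot)$, so $\delta=0$, and $q_u=\pi_u$ at the current pseudocoreset. Yet the right side of (1) is $\eta/\Sigma$ times the exact gradient. This ratio can be any positive number, however small $\Sigma$ is. Hence (1) is false as an unconditional claim about the exact gradient.

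### 5.2 Poisson Model

Small Gaussian noise is assumed in the proof in [5], though not in the statement, and it cannot be dispensed with. Take $f(y,\theta)=y\theta-e^\theta$, a standard Gaussian prior, and $u=1$. Then $\delta=0$, $J=-1$, $g_{\mathbf x}=N-S$ and $h'(\theta)=(N-1)e^\theta-S+1$. By (6) below,

$$
G[q]+\eta Jg_{\mathbf x}=\eta(N-1)\big(e^{\Sigma/2}-1\big),
$$

which is unbounded in $\Sigma$ when $N>1$.

## 6 Conclusion

We derived the link between reverse KL pseudocoresets and gradient matching from the nonnegativity of the KL divergence and the chain rule. The proof replaces three differentiated expansions by exact identities, and its error bound is attained in a Gaussian model.

**Limitation.** Like the original result, Proposition 3.1 does not certify that $q$ approximates $\pi$ well. Proposition 3.2 avoids that substitution, but it is informative only for concentrated posteriors, which one should not expect for deep networks trained on few points. Also, (1) concerns the unnormalized inner product of gradients, whereas DC is implemented with a layerwise cosine distance.

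## A Proofs

### A.1 Gaussian Approximation

**Proposition 3.1.** *Assume (R1) and (R2). Let $\delta=\Vert\theta^{(t-1)}-\theta^{(t)}\Vert$ and $\omega=\mathbb E_{q_{\mathbf u}}\Vert\nabla h(\theta)-\nabla h(\theta_0)\Vert$. Then $\nabla_{\mathbf u}D_{\rm KL}[\pi_{\mathbf u}\Vert\pi_{\mathbf x}]=G[\pi]$, and $\Vert G[q]+\eta\nabla_{\mathbf u}(g_{\mathbf x}^\top g_{\mathbf u})\Vert\le\Vert J\Vert(\delta+\eta\omega)$. For fixed $\mathbf u$ and bounded $\theta_0$, we have $\omega\to0$ as $\delta\to0$ and $\Sigma\to0$.*

*Proof.* We have $\log(\mathrm d\pi_{\mathbf u}/\mathrm d\pi_{\mathbf x})=h+c$ for a constant $c$, so

$$
D_{\rm KL}[\pi_{\mathbf v}\Vert\pi_{\mathbf x}]-\mathbb E_{\pi_{\mathbf v}}[h]=D_{\rm KL}[\pi_{\mathbf v}\Vert\pi_{\mathbf u}]+c.\tag{5}
$$

The right side is minimal at $\mathbf v=\mathbf u$. The gradient of the left side therefore vanishes there, which is the first claim.

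With $\varepsilon\sim\mathcal N(0,I)$, the chain rule gives

$$
G[q]=\nabla_{\mathbf v}\,\mathbb E\big[h(\theta_0-\eta g_{\mathbf v}+\Sigma^{1/2}\varepsilon)\big]\Big|_{\mathbf v=\mathbf u}=-\eta J^\top\mathbb E_{q_{\mathbf u}}[\nabla h].\tag{6}
$$

Differentiation under the expectation is valid by (R2), since $\Vert\varepsilon\Vert$ has all exponential moments. Now $g_{\mathbf x}=g_{\mathbf u}+\nabla h(\theta_0)$, so

$$
G[q]+\eta J^\top g_{\mathbf x}=J^\top\Big(\eta g_{\mathbf u}-\eta\,\mathbb E_{q_{\mathbf u}}\big[\nabla h(\theta)-\nabla h(\theta_0)\big]\Big).\tag{7}
$$

Taking norms and using $\Vert\eta g_{\mathbf u}\Vert=\delta$ proves the bound.

Finally, $\theta-\theta_0=-\eta g_{\mathbf u}+\Sigma^{1/2}\varepsilon$ tends to $0$ for each $\varepsilon$ as $\delta,\Sigma\to0$. Since $\nabla h$ is uniformly continuous on bounded sets, (R2) and dominated convergence give $\omega\to0$. ∎

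### A.2 Exact Posterior

**Proposition 3.2.** *Assume (R1) and (R3). Let $\pi_{\mathbf u}$ have covariance $C$, and let $m=(\mathbb E_{\pi_{\mathbf u}}\Vert z\Vert^4)^{1/4}$ be finite. Then $\Vert\nabla_{\mathbf u}D_{\rm KL}[\pi_{\mathbf u}\Vert\pi_{\mathbf x}]+J^\top Cb\Vert\le K(\Vert J\Vert+\Vert b\Vert)m^3+K^2m^4$.*

*Proof.* All moments are taken under $\pi_{\mathbf u}$. By (5) and (R1), the KL gradient is $G[\pi]$. The quotient rule applied to

$$
\mathbb E_{\pi_{\mathbf v}}[h]=\frac{\int he^{-\ell(\mathbf v,\cdot)}\,\mathrm d\pi_0}{\int e^{-\ell(\mathbf v,\cdot)}\,\mathrm d\pi_0}
$$

gives $G[\pi]=-\operatorname{Cov}(s,h)$, which is the formula of [9]. By bilinearity,

$$
\operatorname{Cov}(s,h)=J^\top Cb+\operatorname{Cov}(J^\top z,r_h)+\operatorname{Cov}(r_s,b^\top z)+\operatorname{Cov}(r_s,r_h).
$$

The $L^2$ norm of $z$ is at most $m$, and those of $r_s$ and $r_h$ are at most $Km^2$. By the Cauchy–Schwarz inequality, the last three terms have norms at most $K\Vert J\Vert m^3$, $K\Vert b\Vert m^3$ and $K^2m^4$, respectively. ∎
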